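\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sol}{\mathscr{B}_0}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\so}{\mathfrak{so}(d)}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}

\title{\sffamily\bfseries Unlinked Linear Regression with Dependent Covariates:\\ How Many Responses Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unlinked linear regression, $d$ covariates and $m$ responses come from separate sources, and the coefficient matrix has to be read off from their two distributions. Linear symmetries of the covariate vector are an obvious obstacle. For independent non-Gaussian covariates, two responses are known to leave only finitely many solutions. We ask how many responses are needed once independence is dropped. For every covariate distribution satisfying Carleman's condition, and for generic coefficients, we show that the dimension of the solution set exceeds the dimension forced by symmetry by at most $m(d-1-m)$, $1\le m\le d-1$. In particular, $d-1$ responses identify the coefficients up to symmetries and finitely many choices. A mixture of two Gaussians attains the bound for every $m$, so no smaller number of responses works in general. For $2\le m\le d-2$ we find all distributions that attain the bound. Finally, we show that whenever $m$ responses generically leave finitely many solutions, $m+1$ responses leave only the symmetries.
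\end{abstract}

\section{Introduction}\label{sec:intro}

Regression coefficients are usually estimated from units on which covariates and responses have both been recorded. When the two groups of variables come from different surveys, or from files that cannot be matched, only their separate distributions are available. \emph{Unlinked linear regression} (ULR) asks what these distributions reveal about the coefficients. With $d\ge2$ covariates and $m$ jointly observed responses, the model is
\begin{equation}\label{eq:model}
\mathbf{Y}\eqd \B_0X+\epsilon,\qquad \B_0\in\R^{m\times d},
\end{equation}
where the covariate vector $X$ and the noise $\epsilon$ are independent and have known laws. We refer to the law of $X$ as the \emph{design}. For $m=1$, estimation in this model is studied in \cite{AB,BDD}. Moment equations were used earlier for the related problem of shuffled regression \cite{APZ,Tsakiris}.

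Balabdaoui, Slawski and Steffani \cite{BSS} examine when \eqref{eq:model} determines $\B_0$. Three of their observations are the starting point of this note. First, an elliptical design leaves a continuum of solutions, because it has a continuum of linear symmetries. Second, for one response and two independent covariates, a condition on the fourth moments leaves at most eight solutions. Third, for independent non-Gaussian covariates, the theory of independent component analysis (ICA) gives finitely many solutions as soon as there are \emph{two} responses, whatever the value of $d$. They attribute this gain to the constraints imposed by the joint law of the responses.

ICA needs independence because its sources have unknown laws. In ULR the design is known, so it is not clear that independence should play any role, and covariates in applications are rarely independent. This suggests the following question.
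\begin{quote}
\emph{For an arbitrary design, how much ambiguity can $m$ responses leave beyond that caused by the symmetries of the design, and how many responses make this excess finite?}
\end{quote}

We show that the largest possible excess, measured by its dimension at generic coefficients, is exactly
\[
m(d-1-m),\qquad 1\le m\le d-1.
\]
Thus the number of responses that works for all designs is $d-1$. In the worst case, additional responses at first \emph{enlarge} the solution set, whose dimension peaks near $m=(d-1)/2$. The eight-solution theorem of \cite{BSS} belongs to the case $d=2$, $m=d-1$, and we give a version of it for dependent covariates in every dimension. We also characterize the designs with the largest excess: for $2\le m\le d-2$, their characteristic functions depend on just two quadratic forms.

The lower bound is a parameter count, and the work lies in the upper bound. Its main ingredient is the following property of an arbitrary homogeneous polynomial. An infinitesimal rotation that preserves the polynomial on a generic hyperplane preserves it everywhere.

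Section \ref{sec:problem} sets up the problem, Section \ref{sec:review} reviews earlier work, and Section \ref{sec:results} contains the results. Proofs are given in the appendix.

\section{Problem Statement}\label{sec:problem}

Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(M)] $X$ has moments of all orders, $\Sigma=\E[XX^\T]$ is positive definite, and
\[
\sum_{k\ge1}\big(\E\|X\|^{2k}\big)^{-1/(2k)}=\infty .
\]
\end{itemize}
The last requirement is Carleman's condition. It holds whenever the moment generating function is finite near the origin. The design may be discrete or continuous and need not be centered. Nothing is assumed about the law of $\epsilon$.

The \emph{solution set} and the \emph{symmetry group} are
\[
\Sol=\{\B\in\R^{m\times d}:\ \B X+\epsilon\eqd \mathbf{Y}\},\qquad
G=\{R\in\R^{d\times d}:\ RX\eqd X\}.
\]
Every $R\in G$ satisfies $R\Sigma R^\T=\Sigma$, so $G$ is a compact Lie group. The solution set always contains the orbit $\B_0G$. Following \cite{BSS}, we speak of \emph{weak identifiability} when $\Sol$ is finite.

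We encode the moment tensors of $X$ by the forms (homogeneous polynomials)
\[
f_k(t)=\E[(t^\T X)^k],\qquad t\in\R^d.
\]
Let $\Theta_K(\B)$ be the list of coefficients of the polynomials $s\mapsto f_k(\B^\T s)$, $1\le k\le K$. It records the moments of $\B X$ up to order $K$ and is a polynomial function of $\B$.

\begin{lemma}\label{lem:moments}
Under {\rm(M)} there is an integer $K\ge2$, depending only on the design, such that for every $m$, every $\B_0$ and every noise law,
\[
\Sol=\{\B:\ \B X\eqd\B_0X\}=\{\B:\ \Theta_K(\B)=\Theta_K(\B_0)\}.
\]
\end{lemma}

A property holds for \emph{generic} $\B_0$ if it holds outside the zero set of a nonzero polynomial, and so in particular for Lebesgue-almost every $\B_0$. The design itself is never assumed to be generic.

\begin{lemma}\label{lem:generic}
Under {\rm(M)} there are integers $b_m\ge o_m\ge0$ such that, for generic $\B_0\in\R^{m\times d}$, the sets $\Sol$ and $\B_0G$ are compact smooth manifolds of dimensions $b_m$ and $o_m$, respectively.
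\end{lemma}

The quantity of interest is the \emph{excess dimension}
\[
\delta_m(X)=b_m-o_m .
\]
If it is positive, there is a continuum of solutions no two of which are related by a symmetry of the design. Only $m<d$ needs attention. Indeed, if $\B_0$ has rank $d$, any solution has the same column space as $\B_0$ and is of the form $\B_0R$. Applying a left inverse of $\B_0$ then shows that $R\in G$.

\section{Independent covariates and hyperplane sections: a review}\label{sec:review}

For i.i.d.\ non-Gaussian covariates with all moments, the theorem of Marcinkiewicz \cite{Marc} gives weak identifiability from a single response. For independent non-Gaussian covariates with different laws, the argument in \cite[\S4.6]{BSS} requires $m\ge2$ and pairwise non-proportional columns of $\B_0$. It rests on the characterization theorems of Kagan, Linnik and Rao \cite{KLR}; see also \cite{EK}. Wang and Seigal \cite{WS} treat overcomplete ICA with one Gaussian source. Mesters and Zwiernik \cite{MZ} replace independence by zero restrictions on a moment or cumulant tensor, for square mixing matrices. We know of no earlier result that covers arbitrary designs with $1<m<d$.

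The law of $\B X$ depends on the restrictions of the forms $f_k$ to the row space of $\B$. Our problem is therefore related to a question in algebraic geometry: how much do the linear sections of a hypersurface vary? There, sections are compared up to projective equivalence. Van Opstall and Veliche \cite{OV} prove maximal variation of hyperplane sections for a general hypersurface. Patel, Riedl and Tseng \cite{PRT} prove it for smooth hypersurfaces of degree at least $n+3$ in $\mathbb{P}^n$. They ask whether its failure always comes from a positive-dimensional automorphism group, and confirm this for plane curves. Further criteria, in terms of the Jacobian algebra, appear in \cite{INT}. In ULR, second moments reduce projective equivalence to congruence, but we have no control over the degrees or singularities of the forms. Lemma \ref{lem:key} in the appendix gives a positive answer to the orthogonal analogue of the question in \cite{PRT}, for all forms. It does not address the projective question.

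That lemma concerns the ideal that defines the eigenvectors of a tensor. When there are finitely many complex eigendirections, the ideal is saturated \cite[Theorem 2.6]{BGV}, and the lemma follows at once. In general it is not saturated \cite[Remark 2.7]{BGV}, and it is the general case that we need. To pass from hyperplanes to smaller subspaces we use the two-hyperplane argument from Green's restriction theorem \cite{Green}.

\section{The dependent case: results and examples}\label{sec:results}

\subsection{A bound valid for every design}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume {\rm(M)}. For $1\le m\le d-1$,
\begin{equation}\label{eq:main}
\delta_m(X)\le m(d-1-m).
\end{equation}
Moreover, the following hold for $m=d-1$.
\begin{itemize}
\item[{\rm(a)}] For generic $\B_0$, the set $\Sol$ is a finite union of orbits $\B G$.
\item[{\rm(b)}] There are finitely many proper linear subspaces of $\R^d$, depending only on the design, with the following property. If $\B_0$ has rank $d-1$ and its kernel lies in none of them, then $\Sol$ coincides with $\B_0G$ in a neighborhood of $\B_0$.
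\end{itemize}
\end{theorem}

An infinite compact matrix group has infinite generic orbits. Part (a) therefore gives a necessary and sufficient condition.

\begin{corollary}\label{cor:iff}
Assume {\rm(M)} and let $m=d-1$. Weak identifiability holds for generic $\B_0$ if and only if $G$ is finite.
\end{corollary}

\subsection{The designs with the largest excess}

Call $X$ \emph{bi-elliptical} if $\Sigma^{-1/2}X$ is not spherically symmetric and
\[
\E[e^{it^\T X}]=\psi(t^\T\Sigma t,\ t^\T\Lambda t),\qquad t\in\R^d,
\]
for some function $\psi$ and some symmetric matrix $\Lambda$ such that $\Sigma^{-1}\Lambda$ has $d$ distinct eigenvalues. For such a design, the law of $\B X$ depends on the $md$ entries of $\B$ only through the $m(m+1)$ free entries of $\B\Sigma\B^\T$ and $\B\Lambda\B^\T$. The difference of these two numbers is the right-hand side of \eqref{eq:main}.

\begin{theorem}\label{thm:extremal}
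Assume {\rm(M)}.
\begin{itemize}
\item[{\rm(a)}] If $X$ is bi-elliptical, then $G$ is finite and $\delta_m(X)=m(d-1-m)$ for all $1\le m\le d-1$.
\item[{\rm(b)}] If $\delta_m(X)=m(d-1-m)$ for some $m$ with $2\le m\le d-2$, then $X$ is bi-elliptical.
\end{itemize}
\end{theorem}

By part (a), the number $d-1$ in Corollary \ref{cor:iff} cannot be lowered. The first example below shows that this already happens for a familiar model. The other two show that neither genericity nor Carleman's condition can simply be omitted from Theorem \ref{thm:main}(a).

\medskip
\noindent\emph{Examples.}
\begin{itemize}
\item[1.] Let $X\sim\frac12\mathcal N(0,\Sigma_1)+\frac12\mathcal N(0,\Sigma_2)$, where $\Sigma_1,\Sigma_2$ are positive definite and $\Sigma_1^{-1}\Sigma_2$ has distinct eigenvalues. With $\Lambda=\Sigma_1-\Sigma_2$, the characteristic function is $\exp(-t^\T\Sigma t/2)\cosh(t^\T\Lambda t/4)$, so $X$ is bi-elliptical. For $d=7$, the generic solution sets for $m=1,\dots,6$ have dimensions $5,8,9,8,5,0$.

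\item[2.] Let $d\ge3$ and let $X$ be a standard Gaussian vector conditioned on $X_1\cdots X_d>0$. Any $d-1$ of its coordinates form a standard Gaussian vector. Hence $\Sigma=I$. A symmetry is orthogonal and preserves the boundary of the support, which is the union of the coordinate hyperplanes, so $G$ is finite. Yet for $\B_0=[I_{d-1}\ \ 0]$, every $U\B_0$ with $U$ orthogonal is a solution.

\item[3.] We use a classical device from the study of projections of measures; see \cite{BMR}. Take a basis $z_1,\dots,z_d$ of vectors close to $(0,\dots,0,1)^\T$. Let $\chi\ge0$ be an even smooth function made of disjoint small bumps at the points $\pm z_j$, where the bumps at $\pm z_j$ have height $j$, attained only at their centers. Let $h$ be the real Schwartz function with Fourier transform $\chi$, and put
\[
p_0(x)=\sup_{\|y\|\ge\|x\|}|h(y)|.
\]
Let $X$ have density proportional to $p_0+h$. All its moments are finite, and its characteristic function is a radial function plus a positive multiple of $\chi$. Since $\chi$ vanishes near the origin, $\Sigma$ is a multiple of $I$. A symmetry is thus orthogonal and maps each $z_j$ to $\pm z_j$, so $G$ is finite. Now consider the nonempty open set of $(d-1)\times d$ matrices $\B$ of full rank whose row space misses the support of $\chi$. On this set the law of $\B X$ depends only on $\B\B^\T$, so all the corresponding solution sets are infinite.
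\end{itemize}

\subsection{From finitely many solutions to a single orbit}

When $G$ is finite, the effect of adding responses is described by one threshold,
\[
m^*(X)=\min\{m\ge1:\ \delta_m(X)=0\}.
\]

\begin{theorem}\label{thm:threshold}
Assume {\rm(M)} and let $G$ be finite. Then $m^*(X)\le d-1$, and for generic $\B_0\in\R^{m\times d}$:
\begin{itemize}
\item if $m<m^*(X)$, then $\Sol$ is infinite;
\item if $m=m^*(X)$, then $\Sol$ is finite;
\item if $m>m^*(X)$, then $\Sol=\B_0G$.
\end{itemize}
Every value in $\{1,\dots,d-1\}$ is the threshold of some such design.
\end{theorem}

In algebraic signal recovery it is a familiar fact that one extra generic measurement turns finiteness into uniqueness \cite{BGMV}. That fact does not apply here, because each new response brings $d$ new unknowns and the form of the equations is fixed by the design.

The last two cases are really different. Let $X$ be bi-elliptical and $m=d-1$. Diagonalizing $\B_0\Sigma\B_0^\T$ and $\B_0\Lambda\B_0^\T$ simultaneously gives a group of $2^{d-1}$ matrices $U$ that preserve both, so that $U\B_0\in\Sol$. If $U\B_0=\B_0R$ with $R\in G$, then $R$ preserves the kernel of $\B_0$. For generic $\B_0$ this forces $R=\pm I$, and hence $U=\pm I$. So $\Sol$ consists of at least $2^{d-2}$ orbits.

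\subsection{Identifiability using finitely many moments}

Condition (M) can be dropped if a fixed number of moments already exclude continuous symmetries. If $\E\|X\|^K<\infty$ for an integer $K\ge2$ and $\Sigma$ is positive definite, let
\[
G_K=\{R\in\R^{d\times d}:\ f_k(R^\T t)=f_k(t)\text{ for all $t$ and all }k\le K\}.
\]
This compact group is finite exactly when $A=0$ is the only matrix with $\E[(t^\T X)^{k-1}\,t^\T AX]=0$ for all $t$ and all $k\le K$. That is a rank condition on a linear system built from the moments.

\begin{theorem}\label{thm:finite}
Suppose that $\E\|X\|^K<\infty$, that $\Sigma$ is positive definite and that $G_K$ is finite. Then for $m=d-1$, generic $\B_0$ and any noise law,
\[
|\Sol|\le(2K)^{d(d-1)/2}.
\]
\end{theorem}

For two independent standardized covariates whose fourth moments are not both $3$, the form $f_4$ is not rotation invariant. So $G_4$ is finite, and the bound equals $8$. This is the number in \cite[Theorem 6]{BSS}, where it is obtained for every nonzero coefficient vector.

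\section{Discussion}\label{sec:discussion}

The fact that two responses suffice in the ICA setting depends on independence. A single binary latent class, as in Example 1, raises the required number to $d-1$. Under (M), no form of dependence can raise it further, once symmetries are taken into account.

Our results count dimensions and solutions, and they do not quantify stability. The order $K$ in Lemma \ref{lem:moments} comes from Hilbert's basis theorem and is not effective. We also do not claim that the bound of Theorem \ref{thm:finite} is sharp for $d\ge3$. It would be useful to compute $m^*(X)$ for common families, such as Gaussian mixtures with more components or discrete graphical models.

We end with a conjecture. Theorem \ref{thm:threshold} establishes it when $m^*(X)\le d-2$, and we have no proof when $m^*(X)=d-1$.

\medskip
\emph{Let $d\ge3$, assume {\rm(M)}, and let $G$ be finite. Unless $X$ is bi-elliptical, $d-1$ responses give $\Sol=\B_0G$ for generic $\B_0$.}

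\subsection*{Appendix: Proofs}

Replacing $X$ by $\Sigma^{-1/2}X$ and $\B$ by $\B\Sigma^{1/2}$, we assume throughout that $\Sigma=I$. Then $f_2(t)=q(t):=\sum_i t_i^2$, and all symmetries are orthogonal. We write $\so$ for the real skew-symmetric $d\times d$ matrices, and
\[
\partial_Af(t)=\langle At,\nabla f(t)\rangle,\qquad x\wedge y=(x_iy_j-x_jy_i)_{i<j}.
\]
Two auxiliary lemmas on polynomials, which do not depend on the rest of the paper, are proved at the end. We also use the following standard facts about semialgebraic sets \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Polynomial images and preimages of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
\item[(S2)] The domain of a semialgebraic map splits into finitely many semialgebraic $C^1$ manifolds, on each of which the map is $C^1$ of constant rank. The image of each piece has dimension equal to that rank.
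\item[(S3)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\end{itemize}

\subsubsection*{Proof of Lemma \ref{lem:moments}}

By Hilbert's basis theorem, the ideal of $\R[t,t']$ generated by all the polynomials $f_k(t)-f_k(t')$ is generated by those with $k\le K$, for some $K\ge2$. Suppose that $\Theta_K(\B)=\Theta_K(\B_0)$. Then for each $s\in\R^m$, the variables $s^\T\B X$ and $s^\T\B_0X$ have the same moments of all orders. They satisfy Carleman's condition and so have the same law. Thus $\B X\eqd\B_0X$, which implies $\B\in\Sol$.

Conversely, let $\B\in\Sol$. The characteristic function of $\epsilon$ has no zeros near the origin, so those of $\B X$ and $\B_0X$ agree there. Differentiating at the origin gives $\Theta_K(\B)=\Theta_K(\B_0)$. \qed

\medskip
We now fix this $K$ and write $\Theta=\Theta_K$. The lemma with $m=d$ and $\B_0=I$ gives $G=G_K$. The Lie algebra of $G$ and its dimension are therefore
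\[
\mathfrak g=\{A\in\so:\ \partial_Af_k=0\text{ for all }k\le K\},\qquad \gamma=\dim\mathfrak g .
\]

\subsubsection*{Proof of Lemma \ref{lem:generic}}

Let $\rho$ be the largest rank of the derivative $\D\Theta$, and let $\mathcal C$ be the proper algebraic set on which the rank is smaller. By (S2), $\Theta(\mathcal C)$ has dimension less than $\rho$, whereas the image of any open ball has dimension $\rho$. Hence $\Theta^{-1}(\Theta(\mathcal C))$ has empty interior, and by (S1) a generic $\B_0$ lies outside it.

For such $\B_0$, the map $\Theta$ has constant rank $\rho$ near every point of $\Sol$. So $\Sol$ is a smooth manifold of dimension
\[
b_m=md-\rho=\dim\ker\D\Theta(\B_0).
\]
It is closed, and it is bounded because $\B\B^\T=\B_0\B_0^\T$ on it. The orbit $\B_0G\subseteq\Sol$ is a compact manifold with tangent space $\B_0\mathfrak g$ at $\B_0$. The dimension of this space takes its largest value $o_m$ at generic $\B_0$. \qed

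\medskip
Note that $o_m=0$ if and only if $\gamma=0$, that is, if and only if $G$ is finite.

\subsubsection*{Proof of Theorem \ref{thm:main}}

\emph{Step 1: reduction to one form.} Let $F$ be the product of the nonzero forms among $f_1,\dots,f_K$. We claim that, for $A\in\so$,
\begin{equation}\label{eq:kernel}
\partial_AF=0\iff A\in\mathfrak g.
\end{equation}
The implication from right to left is the product rule. If $\partial_AF=0$, then $F\circ e^{\tau A}=F$ for all $\tau\in\R$. For each nonzero $f_k$ with $k\le K$, the form $f_k\circ e^{\tau A}$ is then a real divisor of $F$ with the same supremum norm on the unit sphere as $f_k$. There are finitely many such divisors. By continuity $f_k\circ e^{\tau A}$ does not depend on $\tau$, and \eqref{eq:kernel} follows.

Consider the space of forms
\[
W=\{\partial_AF:\ A\in\so\}=\operatorname{span}\{t_i\partial_jF-t_j\partial_iF:\ i<j\}.
\]
By \eqref{eq:kernel}, $\dim W=\binom d2-\gamma$. Let $w_j$ be the largest dimension of the restriction $W|_L$ to a $j$-dimensional subspace $L\subseteq\R^d$. It is attained at generic $L$, and $w_0=0$.

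Apply Lemma \ref{lem:key} to $v=\nabla F$. The real points of a proper complex subspace form a proper real subspace. So for $u$ outside finitely many proper subspaces of $\R^d$,
\begin{equation}\label{eq:inj}
\text{no nonzero element of $W$ vanishes on $u^\perp$.}
\end{equation}
In particular, $w_{d-1}=\binom d2-\gamma$.

\medskip
\emph{Step 2: tangent spaces.} Let $\B_0$ have rank $m$ and row space $L$. Let $\mathfrak n_L$ be the space of $A\in\so$ that vanish on $L$, which has dimension $\binom{d-m}2$. A matrix $\mathbf{E}$ lies in $\ker\D\Theta(\B_0)$ if and only if
\[
\langle\mathbf{E}^\T s,\nabla f_k(\B_0^\T s)\rangle=0\qquad\text{for all }s\in\R^m,\ k\le K.
\]
For $k=2$, this says that the linear map $\B_0^\T s\mapsto\mathbf{E}^\T s$ from $L$ to $\R^d$ is the restriction of some $A\in\so$. Such an $A$ is unique modulo $\mathfrak n_L$. The other conditions say that $\partial_Af_k$ vanishes on $L$, and they imply that $\partial_AF$ does. Therefore
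\begin{equation}\label{eq:tangent}
\dim\ker\D\Theta(\B_0)\le\binom d2-\binom{d-m}2-\dim W|_L .
\end{equation}
For the orbit we have
\begin{equation}\label{eq:orbit}
\dim\B_0G=\gamma-\dim(\mathfrak g\cap\mathfrak n_L)\ge\gamma-\binom{d-m}2 .
\end{equation}
Put $c_j=\binom{j+1}2-w_j$ and $r=d-1-m$. Since $\binom d2-\binom{d-m}2=\binom{m+1}2+mr$, inequality \eqref{eq:tangent} at a generic $\B_0$ gives
\begin{equation}\label{eq:delta}
\delta_m(X)\le mr+c_m-o_m .
\end{equation}

\emph{Step 3: comparison of $c_m$ and $o_m$.} Let $\mu_j=w_j-w_{j-1}$ and $\eta_j=j-\mu_j$. Then $c_j=\eta_1+\dots+\eta_j$, and $c_{d-1}=\gamma$ by Step 1. By Lemma \ref{lem:green}, $\mu_j<j$ implies $\mu_{j+1}\le\mu_j$. In other words,
\begin{equation}\label{eq:growth}
\eta_j>0\ \Longrightarrow\ \eta_{j+1}\ge\eta_j+1 .
\end{equation}
There are two cases.
\begin{itemize}
\item[(i)] If $\eta_j\le0$ for all $j\le m$, then $c_m-o_m\le0$. Equality requires $o_m=0$ and $\eta_1=\dots=\eta_m=0$.
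\item[(ii)] If $\eta_j>0$ for some $j\le m$, then \eqref{eq:growth} gives $\eta_{m+i}\ge i+1$ for $0\le i\le r$. Hence
\[
\gamma=c_m+\sum_{i=1}^r\eta_{m+i}\ge c_m+\binom{d-m}2+r .
\]
Together with \eqref{eq:orbit}, this yields $c_m-o_m\le-r$.
\end{itemize}
In both cases \eqref{eq:delta} gives \eqref{eq:main}.

\medskip
\emph{Step 4: the case $m=d-1$.} Now $\mathfrak n_L=0$, so by \eqref{eq:orbit} the orbit of every matrix of rank $d-1$ has dimension $\gamma$. For generic $\B_0$, inequality \eqref{eq:main} shows that the compact manifold $\Sol$ also has dimension $\gamma$. All its elements have rank $d-1$, because $\B\B^\T=\B_0\B_0^\T$. Each orbit in $\Sol$ is therefore open in $\Sol$, and compactness gives (a).

For (b), let $\ker\B_0$ be spanned by a vector $u$ satisfying \eqref{eq:inj}. By \eqref{eq:tangent}, we can choose $md-\gamma$ components of $\Theta$ with independent differentials at $\B_0$. Near $\B_0$, their common level set is a manifold of dimension $\gamma$. This level set contains $\Sol$, which in turn contains the $\gamma$-dimensional manifold $\B_0G$. So the three sets coincide near $\B_0$. \qed

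\subsubsection*{Proof of Theorem \ref{thm:extremal}}

(a) Put $Q(t)=t^\T\Lambda t$. The law of $t^\T X$, and hence each $f_k(t)$, depends only on $(q(t),Q(t))$. Wherever $t$ and $\Lambda t$ are linearly independent, we can therefore write
\[
\nabla f_k(t)=a(t)\,t+b(t)\,\Lambda t .
\]
Since $X$ is not spherically symmetric, some $f_k$ with $k\le K$ is not radial. For this $k$, we have $b\ne0$ on a nonempty open set. If $A\in\mathfrak g$, then $\langle At,\Lambda t\rangle$ vanishes on that set, and hence everywhere. This means that $A\Lambda=\Lambda A$. As $\Lambda$ has distinct eigenvalues and $A$ is skew-symmetric, $A=0$. So $G$ is finite and $o_m=0$.

The set $\Sol$ contains the fibre through $\B_0$ of the map $\B\mapsto(\B\B^\T,\B\Lambda\B^\T)$, which has rank at most $m(m+1)$. Hence $b_m\ge md-m(m+1)=m(d-1-m)$. Theorem \ref{thm:main} gives the reverse inequality.

\medskip
(b) Here $d\ge4$ and $r\ge1$. In Step 3 of the previous proof, equality in \eqref{eq:main} excludes case (ii). Case (i) then gives $o_m=0$ and $\eta_1=\eta_2=0$, that is,
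\[
\gamma=0,\qquad w_2=3 .
\]
Write $t\wedge\nabla F(t)=g(t)\,\omega(t)$, where the real form $g$ is a greatest common divisor of the components on the left. The components of $\omega$ are real forms of a common degree $n$, with no common factor over $\R$ or $\CC$. They are linearly independent because $\gamma=0$, so the values of $\omega$ span $\bigwedge^2\CC^d$. We also have the identities
\[
t\wedge\omega(t)=0,\qquad\omega(t)\wedge\omega(t)=0 .
\]

\emph{Step 1: $n=2$.} This step is related to a theorem of Fl{\o}ystad \cite{Flo} on common factors in spaces of forms, but the two identities allow a direct argument. Choose $x,y\in\CC^d$, spanning a plane $P$, such that
\begin{itemize}
\item $\omega(x)\wedge\omega(y)\ne0$ and $y\wedge\omega(x)\ne0$;
\item $\omega$ has no zero on $P\setminus\{0\}$;
\item the values of $\omega$ on $P$ span a space $V$ of dimension $3$.
\end{itemize}
Each condition holds for generic $(x,y)$. For the first, we use that the values of $\omega$ span $\bigwedge^2\CC^d$ and that $d\ge4$. For the second, the zero set of $\omega$ is a cone of codimension at least two. The third is $w_2=3$, since the generic rank of a matrix of real polynomials is the same over $\R$ and over $\CC$.

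Thus $\omega$ defines a morphism from the line $\mathbb P(P)$ to the plane $\mathbb P(V)$, whose image is an irreducible curve other than a line. The quadratic map $\xi\mapsto\xi\wedge\xi$ vanishes on this curve. It does not vanish on all of $V$, as is seen at $\xi=\omega(x)+\omega(y)$. So the curve is a conic.

For all but finitely many $[z]\in\mathbb P(P)$ we have $y\wedge\omega(z)\neq0$, and then
\[
\{p\in P:\ p\wedge\omega(z)=0\}=\CC z .
\]
Hence the morphism is generically injective. A generic line in $\mathbb P(V)$ therefore has exactly two preimages, both simple, and $n=2$.

\medskip
\emph{Step 2: $\omega(t)=t\wedge\Lambda t$ with $\Lambda$ symmetric.} By exactness of the Koszul complex of $t_1,\dots,t_d$ \cite[Chapter 17]{Eis}, a polynomial bivector with $t\wedge\omega=0$ is of the form $t\wedge v$ for a polynomial vector $v$. Since $n=2$, we get $\omega(t)=t\wedge\Lambda t$ for a real matrix $\Lambda$.

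In terms of the differential forms $\theta=\sum_it_i\,\dd t_i$ and $\alpha=\sum_i(\Lambda t)_i\,\dd t_i$, we have $\theta\wedge\dd F=g\,\theta\wedge\alpha$. The left-hand side is closed, so
\[
0=\dd g\wedge\theta\wedge\alpha-g\,\theta\wedge\dd\alpha .
\]
Taking the wedge product with $\alpha$ gives $\theta\wedge\alpha\wedge\dd\alpha=0$. The two-form $\dd\alpha$ has constant coefficients, and the values of $\theta\wedge\alpha$ span all two-forms. Since $d\ge4$, it follows that $\dd\alpha=0$, so $\Lambda$ is symmetric.

After an orthogonal change of coordinates, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The components $(\lambda_j-\lambda_i)t_it_j$ of $\omega$ are nonzero, so the $\lambda_i$ are distinct.

\medskip
\emph{Step 3: $F$ is a polynomial in $q$ and $Q=\sum_i\lambda_it_i^2$.} With $\Delta_i=t_i^{-1}\partial_i$, we have the following identities of Laurent polynomials:
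\begin{equation}\label{eq:pde}
\Delta_lF-\Delta_iF=(\lambda_l-\lambda_i)\,g,\qquad i\ne l .
\end{equation}
Fix $j$, and let $F^-$ and $g^-$ be the parts of $F$ and $g$ that are odd in $t_j$. They also satisfy \eqref{eq:pde}. Suppose that $F^-\ne0$, and let $a\ge1$ be the lowest exponent of $t_j$ in $F^-$. Taking $i,l\ne j$ shows that $t_j^a$ divides $g^-$. Taking $l=j$ then shows that all exponents of $t_j$ in $\Delta_jF^-$ are at least $a$. But $\Delta_jF^-$ has a nonzero term with exponent $a-2$, a contradiction.

So $F(t)=\widetilde F(t_1^2,\dots,t_d^2)$ for a form $\widetilde F$. By \eqref{eq:pde}, $\nabla\widetilde F$ lies everywhere in the span of $(1,\dots,1)$ and $(\lambda_1,\dots,\lambda_d)$. Hence $F$ is a homogeneous polynomial in $q$ and $Q$.

\medskip
\emph{Step 4: conclusion.} Over $\CC$, the form $F$ is thus a product of nonzero quadratic forms $aq+bQ$. Each has rank at least $d-1\ge3$ and is therefore irreducible. Every nonzero $f_k$ with $k\le K$ divides $F$, so by unique factorization it is a polynomial in $q$ and $Q$. By Lemma \ref{lem:moments} with $m=1$, the law of $t^\T X$ depends only on $(q(t),Q(t))$, and so does $\E[e^{it^\T X}]$. Finally, $X$ is not spherically symmetric because $\gamma=0$. \qed

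\subsubsection*{Proof of Theorem \ref{thm:threshold}}

Since $G$ is finite, $\delta_m(X)=b_m$. The bound $m^*(X)\le d-1$ and the first two cases follow from Theorem \ref{thm:main} and Lemma \ref{lem:generic}. By induction, the third case follows from this claim: if generic $m\times d$ matrices have finite solution sets, then a generic $(m+1)\times d$ matrix $\B$ has solution set $\B G$.

Suppose the claim fails. By (S1), the semialgebraic set of matrices $\B$ with a solution outside $\B G$ has nonempty interior. By (S3) and (S2), there are an open box $\mathcal U\subset\R^{(m+1)\times d}$ and a $C^1$ map $\Phi$ on $\mathcal U$ with
\[
\Theta(\Phi(\B))=\Theta(\B),\qquad\Phi(\B)\notin\B G .
\]
Fix $c\in\R^{m+1}\setminus\{0\}$, $z\in\R^d$, and an $m\times(m+1)$ matrix $C$ with kernel $\R c$. For small $\tau$,
\[
C\,\Phi(\B+\tau cz^\T)\,X\eqd C(\B+\tau cz^\T)X=C\B X .
\]
The linear map $\B\mapsto C\B$ is onto, so $C\B$ has a finite solution set for all $\B$ in a dense subset of $\mathcal U$. For these $\B$, the continuous function $\tau\mapsto C\Phi(\B+\tau cz^\T)$ is constant near $0$. Thus $C\,\D\Phi(\B)[cz^\T]=0$, and by continuity this holds for all $\B\in\mathcal U$. Consequently
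\[
\D\Phi(\B)[cz^\T]=cz^\T T_c(\B)\qquad\text{for all }z,
\]
with a $d\times d$ matrix $T_c(\B)$. Taking for $c$ two standard basis vectors and their sum shows that all standard basis vectors give the same matrix $T(\B)$.

It follows that the $i$-th row of $\Phi(\B)$ depends only on the $i$-th row of $\B$, with derivative $T(\B)$. So $T(\B)$ is a function of the first row alone, and also of the second row alone. It is therefore constant, and $\Phi(\B)=\B T+S$ on $\mathcal U$.

The polynomial identity $\Theta(\B T+S)=\Theta(\B)$ extends from $\mathcal U$ to all $\B$. At $\B=0$ it gives $SS^\T=0$, so $S=0$. It then says that $f_k(T^\T t)=f_k(t)$ for all $t$ and $k\le K$. Hence $T\in G$, contradicting $\Phi(\B)\notin\B G$.

\medskip
It remains to realize a given threshold $p\in\{1,\dots,d-1\}$. Let $X=(X',X'')$, where $X'\in\R^{p+1}$ is the mixture of Example 1 and $X''_j\sim\mathrm{Gamma}(2^{j-1},1)$ for $1\le j\le d-p-1$, all mutually independent. Condition (M) holds. Gamma variables whose shapes have distinct subset sums are borrowed from \cite[Theorem 5]{BSS}.

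Near the origin, the moment generating function of $(\beta')^\T X'+(\beta'')^\T X''$ is
\[
M(s)\prod_j(1-\beta''_js)^{-2^{j-1}},
\]
where $M$ is entire and positive on $\R$. For real $b\ne0$, its meromorphic continuation has at $1/b$ a pole of order $\sum_{j:\beta''_j=b}2^{j-1}$, with order zero meaning no pole. Binary expansions are unique, so the law determines $\beta''$.

Apply this to each row of a solution $\B=[\B'\ \ \B'']$. We get $\B''=\B_0''$, and dividing moment generating functions gives $\B'X'\eqd\B_0'X'$. So $\Sol$ is a copy of the solution set of $\B_0'$ for the design $X'$. By Theorem \ref{thm:extremal}(a), $b_m=m(p-m)$ for $1\le m\le p$. In particular $o_p\le b_p=0$, so $G$ is finite, and $m^*(X)=p$. \qed

\subsubsection*{Proof of Theorem \ref{thm:finite}}

The second paragraph of the proof of Lemma \ref{lem:moments} needs only $K$ moments. It shows that $\Sol$ is contained in the fibre $\mathcal F=\{\B:\Theta_K(\B)=\Theta_K(\B_0)\}$.

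The proofs of Lemma \ref{lem:generic} and Theorem \ref{thm:main} use only the forms $f_1,\dots,f_K$. They therefore apply with $\mathcal F$ and $G_K$ in place of $\Sol$ and $G$. For generic $\B_0$, they show that $\mathcal F$ is finite and that $\D\Theta_K$ is injective at each of its points.

There are $d(d-1)=2\binom d2$ unknowns. The $\binom d2$ quadratic equations $\B\B^\T=\B_0\B_0^\T$ have independent differentials on $\mathcal F$, since $\B$ has full row rank there. Add $\binom d2$ generic linear combinations of the equations $\Theta_K(\B)=\Theta_K(\B_0)$, each of degree at most $K$. Every point of the finite set $\mathcal F$ is a nondegenerate solution of the resulting square system. By B\'ezout's theorem, the number of such solutions is at most the product of the degrees, which is at most $(2K)^{d(d-1)/2}$. \qed

\subsubsection*{Auxiliary Lemmas}

\begin{lemma}\label{lem:key}
Let $v=(v_1,\dots,v_d)$ be complex forms of a common degree $e\ge1$ in $t_1,\dots,t_d$. There is a finite union $\mathcal E$ of proper subspaces of the space of linear forms such that no $\ell\notin\mathcal E$ divides a nonzero linear combination of the forms $t_iv_j-t_jv_i$.
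\end{lemma}

\begin{proof}
Let $J$ be the ideal generated by the forms $t_iv_j-t_jv_i$, and let $\mathfrak m=(t_1,\dots,t_d)$. Take a primary decomposition $J=\bigcap_\nu\mathfrak q_\nu$, with radicals $\mathfrak p_\nu$. Let $\mathcal E$ consist of $0$ and of the linear forms that lie in some $\mathfrak p_\nu\ne\mathfrak m$. A prime ideal containing all linear forms equals $\mathfrak m$, so $\mathcal E$ is a finite union of proper subspaces.

Suppose that $\ell\notin\mathcal E$ and $\ell h\in J$ for a nonzero form $h$ of degree $e$. Then $h\in\mathfrak q_\nu$ whenever $\mathfrak p_\nu\ne\mathfrak m$. Any remaining component contains a power of $\mathfrak m$. So for some $N\ge1$ and every index $a$,
\[
t_a^N\,h=\sum_{i<j}p_{aij}\,(t_iv_j-t_jv_i),
\]
where the $p_{aij}$ can be taken to be forms of degree $N-1$. Choosing at each point the index $a$ with the largest $|t_a|$, we obtain a constant $\kappa>0$ such that
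\begin{equation}\label{eq:lower}
\|t\|\,|h(t)|\le\kappa\,\|t\wedge v(t)\|\qquad\text{for all }t\in\CC^d,
\end{equation}
where the norms are Hermitian.

Now consider the map
\[
\Psi(t)=t-\frac{v(t)}{h(t)}\qquad\text{on }\{t\in\CC^d:\ h(t)\ne0\}.
\]
The quotient $v/h$ is homogeneous of degree $0$, so its Jacobian matrix is homogeneous of degree $-1$. Hence $\D\Psi(\lambda t)\to I$ as $\lambda\to\infty$, and the image of $\Psi$ has nonempty interior. By Chevalley's theorem, the image of a morphism of complex varieties is constructible \cite[Chapter 14]{Eis}. The image of $\Psi$ therefore contains a nonempty Zariski open set, and so it is dense in $\CC^d$ for the usual topology.

In particular, there is a point $t$ with $h(t)\ne0$ and $\|\Psi(t)\|<1/\kappa$. This point is nonzero since $e\ge1$. As $t\wedge v(t)=-h(t)\,t\wedge\Psi(t)$, we get
\[
\kappa\,\|t\wedge v(t)\|\le\kappa\,|h(t)|\,\|t\|\,\|\Psi(t)\|<\|t\|\,|h(t)|,
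\]
which contradicts \eqref{eq:lower}.
\end{proof}

The second lemma is the part of Green's argument \cite{Green} that we need. We include the short proof.

\begin{lemma}\label{lem:green}
Let $W$ be a linear space of real forms of a common positive degree on $\R^d$. Let $w_j$ be the largest dimension of its restriction to a $j$-dimensional subspace, and put $\mu_j=w_j-w_{j-1}$. Then
\[
\mu_j\ge\min\{j,\mu_{j+1}\},\qquad1\le j\le d-1.
\]
\end{lemma}

\begin{proof}
Call a subspace $L$ typical if $\dim W|_L=w_{\dim L}$. In each dimension this is a nonempty Zariski open condition. So there are typical subspaces $H_0\subset H\subset L$ of dimensions $j-1$, $j$ and $j+1$. Let $\ell$ be a linear form on $L$ with kernel $H$, and let $U$ be the space of forms $h$ on $L$ with $\ell h\in W|_L$. Then $\ell U$ is the kernel of the restriction map $W|_L\to W|_H$, so $\dim U=\mu_{j+1}$.

Put $\nu=\min\{j,\mu_{j+1}\}$, and consider two Zariski open conditions on a hyperplane $H'$ of $L$:
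\begin{itemize}
\item $H'\ne H$, and $H\cap H'$ is typical;
\item $\dim U|_{H'}\ge\nu$.
\end{itemize}
The first holds for any $H'\ne H$ containing $H_0$. For the second, take $\nu$ points of $L$ whose evaluation functionals are linearly independent on $U$. Since $\nu\le j$, they lie in some hyperplane of $L$. Both conditions are thus nonempty, and a generic $H'$ satisfies both.

For such $H'$, multiplication by $\ell|_{H'}\neq0$ embeds $U|_{H'}$ in the kernel of the surjective map $W|_{H'}\to W|_{H\cap H'}$. This kernel has dimension at most $w_j-w_{j-1}=\mu_j$. Hence $\nu\le\mu_j$.
\end{proof}

\end{document}
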